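# A Short Proof of Stable Approximation in Opt-Out Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theoretical result of Lagoudakis and Parr (2002): the stopping operator of the opt-out game is a non-expansion in every weighted $L_2$ norm, and so linear TD and LSTD converge with bounded error. We prove the whole result from first principles. The non-expansion is read off from the monotonicity of two functions of one real variable. Convergence of TD follows from one change of variables, which turns each sample path into a contraction with a vanishing perturbation. We use no linear programming and no stochastic approximation theorem, and we need no separate proof that the weights stay bounded.

## 1 Introduction

The opt-out game is a two-player, zero-sum version of optimal stopping. Both players watch an uncontrolled Markov chain, and their simultaneous actions decide whether play ends and with what payoff. Lagoudakis and Parr (2002) introduced the game and proved that its stopping operator is a non-expansion in any weighted $L_2$ norm (their Theorem 5.2). They concluded that the game inherits the guarantees known in optimal stopping for temporal difference (TD) learning and its least-squares variant (LSTD).

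The existing argument has a short half and a long half. The short half is the non-expansion, which Lagoudakis and Parr prove by comparing optimal solutions of two linear programs. They also point to a proof through the non-expansion property of minimax (Szepesvári & Littman, 1999), an inequality that goes back to Shapley (1953).

The long half, convergence of TD, is inherited from Van Roy (1998) and Tsitsiklis and Van Roy (1999). They in turn verify the hypotheses of a general theorem of Benveniste, Métivier and Priouret (1990). Recent work offers other routes. Liu, Chen and Zhang (2025) prove boundedness through rescaled iterates and a limiting differential equation, and then deduce convergence. The most direct route we know is that of Liu, Xie and Zhang (2026). They correct a Lyapunov function using a weight-dependent Poisson equation, restore its nonnegativity, estimate its conditional drift, and apply an almost-supermartingale theorem.

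This paper simplifies both halves, by unequal amounts. For the non-expansion the gain over Shapley's argument is small, since that argument is already a few lines long. We use the same elementary properties of max and min, but skip the estimate comparing two matrix games and reach a stronger conclusion. The substantial gain is in convergence. There we use probability only to count transitions of the chain, and we analyze the weights with one identity and the triangle inequality.[^1]

[^1]: Besides linear algebra, we use four textbook facts: Banach's fixed point theorem; almost sure convergence of $L_2$-bounded martingales; Dirichlet's test ($\sum\alpha_t b_t$ converges if $\alpha_t\downarrow0$ and $b_t$ has bounded partial sums); and Kronecker's lemma (if $\sum b_j/(j+1)$ converges, then $t^{-1}\sum_{j<t}b_j\to0$).

## 2 Opt-Out Games

An opt-out game has a finite state set $\mathcal S$ and finite action sets $\mathcal A$ and $\mathcal O$ for the agent and the opponent. Actions $a$ and $o$ in state $s$ end the game with probability $P_h(s,a,o)$, in which case the opponent pays the agent $\mathcal R_h(s,a,o)$. Otherwise the agent collects $\mathcal R_c(s)$, and the state moves according to a transition matrix $P$ that does not depend on the actions. Rewards are discounted by $\gamma\in(0,1)$.

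Let $\Omega(\mathcal A)$ be the set of distributions on $\mathcal A$. If continuing from $s$ is worth $x$, then the state is worth

$$h_s(x)=\max_{\pi\in\Omega(\mathcal A)}\ \min_{o\in\mathcal O}\ \sum_{a}\pi(a)\Big(P_h(s,a,o)\mathcal R_h(s,a,o)+\big(1-P_h(s,a,o)\big)x\Big). \tag{1}$$

The *stopping* and *continuation* operators are

$$(T_hV)(s)=h_s(V(s)),\qquad T_cV=\mathcal R_c+\gamma PV .$$

For a policy $\pi:\mathcal S\to\Omega(\mathcal A)$, the operator $T_h^\pi$ is obtained by dropping the maximum in Eq. (1) and using $\pi(s)$. We call $\pi$ *minimax with respect to* $Q:\mathcal S\to\mathbb R$ if $T_h^\pi Q=T_hQ$. For weights $\rho(s)\ge0$, we write $\langle U,V\rangle_\rho=\sum_s\rho(s)U(s)V(s)$ and $\|V\|_\rho^2=\langle V,V\rangle_\rho$.

## 3 The Stopping Operator

Raising the value of continuing helps the agent, but it lowers what she gains from the game ending. This remark is the entire proof of the non-expansion.

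**Theorem 3.1** *For all $V_1$, $V_2$ and $s$, the number $(T_hV_1-T_hV_2)(s)$ lies between $0$ and $(V_1-V_2)(s)$. Hence, for any nonnegative weights $\rho$,*

$$\|T_hV_1-T_hV_2\|_\rho\le\|V_1-V_2\|_\rho .$$

*The same statements hold for each $T_h^\pi$.*

**Proof:** Every term in Eq. (1) is nondecreasing in $x$, so $h_s(x)$ is nondecreasing. Subtracting $x=\sum_a\pi(a)x$ gives

$$h_s(x)-x=\max_{\pi}\ \min_{o}\ \sum_a\pi(a)P_h(s,a,o)\big(\mathcal R_h(s,a,o)-x\big),$$

in which every term is nonincreasing. Thus $0\le h_s(x)-h_s(x')\le x-x'$ whenever $x\ge x'$. This is the first claim. Squaring and summing with weights $\rho$ gives the second. Nothing changes if the maximum is dropped. ∎

This contains Theorem 5.2 of Lagoudakis and Parr, and it involves neither $\gamma$ nor $P$. It also gives the sign of the difference, which we will use in Theorem 4.2.

## 4 Linear Approximation

From here on, we assume that $P$ has a unique stationary distribution, and we take $\rho$ to be that distribution. This includes every mixing chain. Let $\Phi$ be the matrix whose rows are the feature vectors $\phi(s)^{\mathsf T}$, with $\phi(s)\in\mathbb R^k$, and let $D=\operatorname{diag}(\rho)$. As usual, we assume that $B=\Phi^{\mathsf T}D\Phi$ is nonsingular. The $\rho$-orthogonal projection onto the span of the features is $\Pi=\Phi B^{-1}\Phi^{\mathsf T}D$. On that span $\|\cdot\|_\rho$ is a norm, even if $\rho$ vanishes at some states.

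Lagoudakis and Parr approximate state values with $T_hT_c$, while Tsitsiklis and Van Roy (1999) approximate continuation values with $T_cT_h$. We let $T$ denote either composition. Jensen's inequality and stationarity give

$$\|PV\|_\rho^2\le\sum_{s,s'}\rho(s)P(s'|s)V(s')^2=\|V\|_\rho^2 .$$

By Theorem 3.1, then, $T$ and $T_h^\pi T_c$ contract at rate $\gamma$, both in $\|\cdot\|_\rho$ and in the maximum norm.

Let $V^*$ be the fixed point of $T_hT_c$, which is the value of the game. Then $Q^*=T_cV^*$ is the fixed point of $T_cT_h$. Let $V_\pi$ be the fixed point of $T_h^\pi T_c$, which is the return of $\pi$ against a best response. The first bound below follows the Pythagorean argument of Van Roy (1998).

**Theorem 4.1** *There is a unique $\widehat w$ with $\Phi\widehat w=\Pi T\Phi\widehat w$, and iterating $\Pi T$ converges to $\Phi\widehat w$. If $U^*$ is the fixed point of $T$, then*

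$$\|U^*-\Phi\widehat w\|_\rho\le\frac{\|U^*-\Pi U^*\|_\rho}{\sqrt{1-\gamma^2}} .$$

**Proof:** The map $\Pi T$ is a $\gamma$-contraction of the span of the features, which gives the first sentence. By orthogonality,

$$\begin{aligned}\|U^*-\Phi\widehat w\|_\rho^2&=\|U^*-\Pi U^*\|_\rho^2+\|\Pi TU^*-\Pi T\Phi\widehat w\|_\rho^2\\&\le\|U^*-\Pi U^*\|_\rho^2+\gamma^2\|U^*-\Phi\widehat w\|_\rho^2 .\qquad∎\end{aligned}$$

**Theorem 4.2** *If $\pi$ is minimax with respect to $Q$, then*

$$\|V^*-V_\pi\|_\rho\le\frac{\|Q^*-Q\|_\rho}{1-\gamma}.$$

**Proof:** At each state, both $T_hQ^*-T_hQ$ and $T_h^\pi Q^*-T_h^\pi Q$ lie between $0$ and $Q^*-Q$. Their difference, $V^*-T_h^\pi T_cV^*$, therefore has norm at most $\|Q^*-Q\|_\rho$. Also $\|T_h^\pi T_cV^*-V_\pi\|_\rho\le\gamma\|V^*-V_\pi\|_\rho$. Apply the triangle inequality and rearrange. ∎

With $T=T_cT_h$ and $Q=\Phi\widehat w$, the two theorems bound the loss of the resulting policy by

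$$\frac{\|Q^*-\Pi Q^*\|_\rho}{(1-\gamma)\sqrt{1-\gamma^2}} .$$

The bound of Tsitsiklis and Van Roy (1999) on the expected loss in optimal stopping has this form with an extra factor of 2.

## 5 Learning in Opt-Out Games

The learner observes one trajectory $s_0,s_1,\dots$ of the uncontrolled chain, from any starting state. Each transition $\tau=(s,s')$ supplies a target and an update direction:

$$y_\tau(w)=\begin{cases}\mathcal R_c(s)+\gamma\,h_{s'}\big(\phi(s')^{\mathsf T}w\big)&\text{if }T=T_cT_h,\\ (T\Phi w)(s)&\text{if }T=T_hT_c,\end{cases}\qquad f_\tau(w)=\phi(s)\big(y_\tau(w)-\phi(s)^{\mathsf T}w\big).$$

The first target is the game version of the usual optimal stopping target, and does not require $P$. The second uses the model. In both cases $\sum_{s'}P(s'|s)\,y_{(s,s')}(w)=(T\Phi w)(s)$.

The updates are nonlinear in the weights, but their sum is linear in the transition counts. To use this, for any real vector $m$ indexed by $\mathcal S\times\mathcal S$ we set

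$$F_m(w)=\sum_\tau m(\tau)f_\tau(w).$$

Write $|\cdot|$ for the Euclidean norm. There are finitely many $f_\tau$, and each is Lipschitz by Theorem 3.1. Hence there is a constant $K>0$ such that, for all $m$, $w$ and $w'$,

$$|F_m(w)-F_m(w')|\le K|m|\,|w-w'|,\qquad |F_m(w)|\le K|m|\,\big(1+|w-\widehat w|\big). \tag{2}$$

Let $e_t$ be the indicator vector of $(s_t,s_{t+1})$, and let $\mu(s,s')=\rho(s)P(s'|s)$. Both have norm at most 1. The sampled update is $F_{e_t}$, and the mean update is $F_\mu(w)=\Phi^{\mathsf T}D(T\Phi w-\Phi w)$, which vanishes at $\widehat w$.

### 5.1 Temporal Difference Learning

Linear TD is the recursion

$$w_{t+1}=w_t+\alpha_tF_{e_t}(w_t). \tag{3}$$

As in Tsitsiklis and Van Roy (1999), the learning rates are deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. We need one fact about the mean update and one about the chain. Both are standard, and we include their proofs. The second uses the Poisson decomposition found in Benveniste et al. (1990), applied only to fixed indicator functions.

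**Lemma 5.1** *There is $c>0$ such that, for all sufficiently small $\alpha>0$ and all $w$,*

$$|w+\alpha F_\mu(w)-\widehat w|\le(1-c\alpha)\,|w-\widehat w| .$$

**Proof:** Put $u=w-\widehat w$ and $2c=(1-\gamma)\lambda_{\min}(B)$. Since $F_\mu(\widehat w)=0$, the Cauchy–Schwarz inequality gives

$$u^{\mathsf T}F_\mu(w)=\langle\Phi u,\,T\Phi w-T\Phi\widehat w\rangle_\rho-\|\Phi u\|_\rho^2\le-(1-\gamma)\|\Phi u\|_\rho^2\le-2c|u|^2 .$$

So $|u+\alpha F_\mu(w)|^2\le(1-4c\alpha+K^2\alpha^2)|u|^2\le(1-c\alpha)^2|u|^2$ for $\alpha\le\min(2c/K^2,\,1/c)$. ∎

**Lemma 5.2** *With probability one, the series $\sum_t\alpha_t(e_t-\mu)$ converges.*

**Proof:** Fix a coordinate $\tau$, and let $g$ be the indicator of $\tau$ minus $\mu(\tau)$. The function $\bar g(s)=\sum_{s'}P(s'|s)g(s,s')$ satisfies $\rho^{\mathsf T}\bar g=0$. Since $\rho$ spans the left null space of $I-P$,[^2] we can write $\bar g=H-PH$ for some $H:\mathcal S\to\mathbb R$. Then

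$$M_t=g(s_t,s_{t+1})+H(s_{t+1})-H(s_t)$$

is bounded and has mean zero given $s_0,\dots,s_t$. The partial sums of $\sum\alpha_tM_t$ form an $L_2$-bounded martingale, so they converge almost surely. The series $\sum\alpha_t\big(H(s_t)-H(s_{t+1})\big)$ converges by Dirichlet's test. Add the two series. ∎

[^2]: If a row vector satisfies $\nu P=\nu$, its positive part satisfies $\nu^+P\ge\nu^+$. Both sides have the same sum, so they are equal. Thus $\nu^+$ and $\nu^+-\nu$ are nonnegative and invariant, and hence multiples of $\rho^{\mathsf T}$.

We now add to the current weights all the sampling error that is still to come, evaluated at the current weights. This is a form of the perturbed state method (Solo & Kong, 1995; Kushner & Yin, 2003). Karandikar, Rao and Vidyasagar (2025) likewise separate a law of large numbers for the noise from a pathwise argument, in a different noise model. What makes the device so effective here is Eq. (2): the correction is small relative to $1+|w_t-\widehat w|$ however large the weights are. Boundedness and convergence therefore come from the same inequality.

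**Theorem 5.3** *For any $w_0$, the TD weights converge to $\widehat w$ on every trajectory for which $\sum_t\alpha_t(e_t-\mu)$ converges. In particular, they converge with probability one.*

**Proof:** Move the origin of the weight space to $\widehat w$, and define

$$r_t=\sum_{j\ge t}\alpha_j(e_j-\mu),\qquad v_t=w_t+F_{r_t}(w_t).$$

Then $r_t\to0$. By Eq. (2), once $K|r_t|\le1/2$,

$$|v_t-w_t|\le K|r_t|\,(1+|w_t|)\qquad\text{and hence}\qquad 1+|w_t|\le2(1+|v_t|). \tag{4}$$

It therefore suffices to show that $v_t\to0$.

We have $\alpha_te_t+r_{t+1}=r_t+\alpha_t\mu$, and $F_m$ is linear in $m$. So Eq. (3) becomes

$$v_{t+1}=v_t+\alpha_tF_\mu(v_t)+\alpha_t\big[F_\mu(w_t)-F_\mu(v_t)\big]+\big[F_{r_{t+1}}(w_{t+1})-F_{r_{t+1}}(w_t)\big].$$

By Eqs. (2)–(4), the last two terms have total norm at most $\alpha_tK^2(|r_t|+|r_{t+1}|)(1+|w_t|)$. Lemma 5.1 and Eq. (4) now give, for large $t$,

$$|v_{t+1}|\le(1-c\alpha_t)|v_t|+\alpha_t\varepsilon_t(1+|v_t|),\qquad\varepsilon_t=2K^2(|r_t|+|r_{t+1}|)\to0 .$$

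Fix $\delta\in(0,1)$. Eventually $\varepsilon_t\le c\delta/2$, so that $\varepsilon_t(1+|v_t|)\le\frac c2(\delta+|v_t|)$ and

$$|v_{t+1}|-\delta\le\big(1-\tfrac c2\alpha_t\big)\big(|v_t|-\delta\big).$$

The factors $1-\frac c2\alpha_t$ are eventually in $(0,1)$, and their product tends to zero because $\sum\alpha_t=\infty$. Thus $\limsup|v_t|\le\delta$, and $\delta$ was arbitrary. ∎

### 5.2 Least Squares Learning

Least squares methods fit all the observed targets at once. Let

$$m_t=\frac1t\sum_{j<t}e_j,\qquad B_t=\frac1t\sum_{j<t}\phi(s_j)\phi(s_j)^{\mathsf T}.$$

When $B_t$ is nonsingular, regressing the first $t$ targets $y_{(s_j,s_{j+1})}(w)$ on the features produces the weights

$$G_t(w)=w+B_t^{-1}F_{m_t}(w).$$

LSTD solves $F_{m_t}(w)=0$, that is, $G_t(w)=w$. The method of Yu and Bertsekas (2007) for optimal stopping instead performs one regression per sample. Their idea that the empirical map eventually contracts covers both.

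**Theorem 5.4** *With probability one, for all large $t$ the LSTD equation has a unique solution, which can be found by iterating $G_t$, and these solutions converge to $\widehat w$. So does any sequence with $w_{t+1}=G_t(w_t)$ for all large $t$.*

**Proof:** Lemma 5.2 with $\alpha_t=1/(t+1)$ and Kronecker's lemma give $m_t\to\mu$ almost surely. Hence $B_t\to B$, and $B_t$ is eventually nonsingular.

Let $G(w)=w+B^{-1}F_\mu(w)$. Since $\Phi G(w)=\Pi T\Phi w$, the map $G$ fixes $\widehat w$ and is a $\gamma$-contraction in the norm $\|w\|=\|\Phi w\|_\rho$. Moreover,

$$G_t-G=\sum_\tau\big(m_t(\tau)B_t^{-1}-\mu(\tau)B^{-1}\big)f_\tau$$

is a finite combination of Lipschitz maps whose coefficients tend to zero. So $G_t$ is eventually a contraction with rate $\beta=(1+\gamma)/2$, and $\eta_t=\|G_t(\widehat w)-\widehat w\|\to0$. For large $t$ and all $w$,

$$\|G_t(w)-\widehat w\|\le\beta\|w-\widehat w\|+\eta_t .$$

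The unique fixed point of $G_t$ is therefore within $\eta_t/(1-\beta)$ of $\widehat w$. For the sequence $w_{t+1}=G_t(w_t)$, iterating the same inequality gives $\limsup\|w_t-\widehat w\|\le\sup_{t\ge n}\eta_t/(1-\beta)$ for every large $n$, and the right side tends to zero. ∎

## 6 Conclusions and Future Work

We have proved the non-expansion theorem for opt-out games, together with the error bounds and the convergence of TD and LSTD that are drawn from it. The game enters only through two monotone functions, and randomness enters only through one series of transition counts.

The general stochastic approximation results cited in the introduction do more than ours in other directions. They allow infinite state spaces, and Liu, Xie and Zhang (2026) also obtain rates. We have kept to the finite state space of Lagoudakis and Parr, and both Eq. (2) and Lemma 5.2 rely on it. It would be useful to know whether an equally short argument covers continuous state spaces.

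## References

Benveniste, A., Métivier, M., & Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Karandikar, R. L., Rao, B. V., & Vidyasagar, M. (2025). Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343.

Kushner, H. J., & Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications* (2nd ed.). Springer.

Lagoudakis, M. G., & Parr, R. (2002). Value function approximation in zero-sum Markov games. *Proceedings of UAI 2002*. arXiv:1301.0580.

Liu, S. D., Chen, S., & Zhang, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *Journal of Machine Learning Research*, 26. arXiv:2401.07844.

Liu, X., Xie, Z., & Zhang, S. (2026). Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104.

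Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*, 39, 1095–1100.

Solo, V., & Kong, X. (1995). *Adaptive Signal Processing Algorithms: Stability and Performance*. Prentice Hall.

Szepesvári, C., & Littman, M. L. (1999). A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11(8).

Tsitsiklis, J. N., & Van Roy, B. (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44, 1840–1851.

Van Roy, B. (1998). *Learning and Value Function Approximation in Complex Decision Processes*. PhD thesis, MIT.

Yu, H., & Bertsekas, D. P. (2007). A least squares Q-learning algorithm for optimal stopping problems. LIDS Report 2731, MIT.
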